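# From Intervals to Linear Programs: Exponentially Smaller Networks for Certified Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

Certified robustness depends on the verifier as well as on the network. The linear programming (LP) relaxation is never looser than interval bound propagation (IBP) on a given network. However, a network can be redesigned for IBP, and it has been unknown how much of the LP's advantage survives such a redesign. We show that the advantage can be exponential in size and polynomial in radius at the same time. For the task of counting dots on a grid of $d$ pixels, we construct a ReLU network of constant depth and size $O(d)$ that the LP certifies on every data point at a constant $\ell_\infty$ radius. In contrast, for some $\kappa>0$, every network of size $\exp(d^\kappa)$ has IBP-certified accuracy at most $1/2+o(1)$, even at a radius smaller by a power of $d$. This holds for arbitrary depth, real weights and monotone activations. When depth and precision are at most $d^\kappa$, the loss in radius is nearly $d$, which is the largest possible. No complexity assumption is used.

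## 1 Introduction

Adversarial perturbations are a persistent obstacle to deploying neural networks. A certified defense addresses them by pairing a network with a verifier, which proves that the prediction is constant on a ball around the input. Exact verification is intractable, so verifiers use relaxations, and networks are trained to suit them.

Two relaxations serve as standard reference points. IBP keeps one interval for each neuron [8, 17]. The LP relaxation keeps all affine relations between neurons and replaces each ReLU by a triangle [5]. It dominates the common linear bound propagation methods [22]. Although IBP is much looser, training with it often produces better certified networks, a phenomenon known as the paradox of certified training [11]. Moreover, networks analyzed by IBP are universal approximators [1, 24]. The known constructions are exponentially large. This leaves a basic question: does a tighter relaxation allow small networks to solve more tasks with a certificate?

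The closest results do not answer it. Wang et al. [24] show that constructing interval approximators is computationally hard, by a reduction involving networks whose range is itself hard to approximate. Mirman et al. [16] prove impossibility results for IBP that require either complete certification or a single hidden layer. Baader et al. [2] compare the functions that different relaxations can bound exactly. These results are compatible with an efficient conversion of every LP-certified classifier into an IBP-certified one at a slightly smaller radius.

In this work, we prove that no such conversion exists. To our knowledge, this is the first separation between the two verifiers in the size of a certified classifier. We make three contributions.

- **Exact LP certification.** We give a network of linear size and constant depth that counts dots. Its LP relaxation is exact at the output on balls of constant radius.
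- **Lower bounds at every depth.** On the same task, IBP needs size $\exp(d^{\Omega(1)})$ to beat a constant classifier. This holds down to radius $d^{-1/15+\delta}$ in exact arithmetic and $d^{-1/3+\delta}$ in finite precision.
- **The optimal exponent at moderate depth.** For depth and precision up to a small power of $d$, the bound holds down to radius $d^{-1+\delta}$. A loss of $O(d)$ in radius always suffices.

## 2 Problem formulation and our goal

**Basic notation.** We write $\|\cdot\|$ for the $\ell_\infty$ norm, $\operatorname{dist}$ for its distance, and $|\cdot|$ for the Euclidean norm. Let $\sigma(t)=\max(t,0)$, and let $\gamma$ be the standard Gaussian measure in any dimension.

A *network* is a directed acyclic graph with one output. Each non-input node is an affine function of earlier nodes, a nondecreasing function of one earlier node, or the maximum or minimum of two. A *ReLU network* uses only affine nodes and $\sigma$. The size $S$ is the number of edges, and the depth $D$ is the length of the longest path.

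A verifier *certifies* an input with label $t\in\{\pm1\}$ at radius $\varepsilon$ if its lower bound for $tf$ on the surrounding $\ell_\infty$ ball is positive. The probability of this event is the *certified accuracy*.

**The LP verifier.** The LP has one variable for each node. The inputs range over the ball, and affine nodes give equalities. For a node $z=\sigma(y)$, let $[l,u]$ be the range of $y$ under the earlier constraints. The pair $(y,z)$ is constrained to the convex hull of the graph of $\sigma$ over $[l,u]$. We use only the consequence

$$\max(0,y)\le z\le\min\{y+\sigma(-l),\ \sigma(u)\}.\tag{1}$$

In particular, $z=y$ if $l\ge0$, and $z=0$ if $u\le0$.

**The IBP verifier.** IBP starts from the intervals $[x_v-\varepsilon,x_v+\varepsilon]$ and applies interval arithmetic at each node. Store the lower endpoints and the negated upper endpoints in *registers*, and evaluate sums along balanced binary trees. This gives a program with $O(S)$ registers and depth $O(D\log S)$. Its inputs are the numbers $\pm x_v-\varepsilon$. Every other register is a nondecreasing function of at most two earlier registers.

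*Exact IBP* uses real arithmetic. In *$b$-bit IBP*, each register is rounded down to a fixed set of at most $2^b$ values that includes $-\infty$. This covers floating-point arithmetic with outward rounding.

**Our goal: compare the best networks for the two verifiers.** We seek a task with a small LP-certified network but no small IBP-certified network, even at a much smaller radius. The last requirement rules out Boolean data. On such data, a rounding layer makes IBP exact once the radius is below a constant.

## 3 Separating linear programming from interval propagation

### 3.1 Preparation: the counting task

Fix an integer $h\ge2$, the dimension of the grid, and let $n\to\infty$. Put $\ell=n^{(h+1)/h^2}$. The pixels are

$$\mathcal V=\{v\in\mathbb Z^h:\|v\|\le\ell\log n+1\},\qquad d=|\mathcal V|=\Theta(n^{1+1/h}\log^hn).$$

A configuration $p\in\Omega_k=(\mathbb R^h)^k$ places $k$ dots at $\ell p_1,\dots,\ell p_k$. Its image is

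$$I(p)_v=\sum_{i=1}^k\chi(\ell p_i-v),\qquad \chi(t)=\prod_{j=1}^h\sigma(1-|t_j|).$$

Thus each dot spreads unit mass over at most $2^h$ lattice points, all at distance less than 1 from it.

Call $p$ *regular* if every $\|p_i\|\le\log n$ and no ball of radius $100^{h+2}$ contains more than $h+1$ dots. For $k\in\{n,n+1\}$, a union bound shows that $p\sim\gamma$ is irregular with probability

$$o(1)+O(n^{h+2}\ell^{-h(h+1)})=o(1).$$

The distribution $\mathcal D_{h,n}$ has a uniform label. For label $+1$, the input is the image of $n$ Gaussian dots conditioned on regularity. For label $-1$, we use $n+1$ dots. All pixel values lie in $[0,h+1]$.

### 3.2 Certification via linear programming

Summing the pixels counts the dots, but it also sums the perturbations. We remove the perturbations locally, using the fact that an isolated cluster has integer mass. A window near a cluster may apply only part of the correction. We therefore apply many windows in sequence, so that one of them corrects the cluster completely and later ones preserve the result.

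A *window* is a pair $W=(u,R)$ with $u\in\mathcal V$ and $R\in\{100,100^2,\dots,100^{h+1}\}$. Its *stage* is $(R,\,u\bmod 5R)$. Order the stages so that $R$ is nondecreasing. For a small constant $r>0$, define

$$a_v=\sigma(x_v-r),\qquad \operatorname{rd}(m)=\sum_{k=0}^{h}\big[\sigma(2m-2k-\tfrac12)-\sigma(2m-2k-\tfrac32)\big].$$

For each window, define a gate, a mass, an error and a correction by

$$g_W=\sigma\Big(1-2\sum_{R\le\|v-u\|\le20R}a_v\Big),\qquad m_W=\sum_{\|v-u\|\le2R}a_v,$$

$$e_W=m_W-\operatorname{rd}(m_W)-\sum_{W'}c_{W'},\qquad c_W=g_W-\sigma\big(2g_W-\sigma(e_W+g_W)\big).$$

Here $W'$ ranges over the windows of earlier stages whose centers are within $4R$ of $u$. The output is

$$f=n+\tfrac12-\sum_va_v+\sum_Wc_W.$$

**Theorem 3.1.** *For every $h$ there is $r>0$ such that $f$ is a ReLU network of size $O_h(d)$ and depth $O_h(1)$ with LP-certified accuracy 1 on $\mathcal D_{h,n}$ at radius $r$. At a data point with label $t$, the output equals $t/2$ on the whole LP polytope.*

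The proof is in Appendix B.1.

### 3.3 Analysis: the limits of interval propagation

The next theorem concerns all networks for the task, whether or not they resemble $f$.

**Theorem 3.2.** *Fix $0<\delta<1/15$ and an integer $h\ge4/\delta$, and put $\kappa=\delta/20$. Every network of size at most $\exp(d^\kappa)$ has IBP-certified accuracy at most $1/2+o(1)$ on $\mathcal D_{h,n}$ in each of the following cases. The $o(1)$ term is uniform over networks.*

| Case | Arithmetic | Depth | Radius |
|---|---|---|---|
| (a) | exact | arbitrary | $\varepsilon\ge d^{-1/15+\delta}$ |
| (b) | at most $d^\kappa$ bits | arbitrary | $\varepsilon\ge d^{-1/3+\delta}$ |
| (c) | at most $d^\kappa$ bits | at most $d^\kappa$ | $\varepsilon\ge d^{-1+\delta}$ |

The proof, in Appendix B.3, adds a random dot to an image. The bound on any one pixel is unlikely to be violated. Each operation can double the probability of a violation, and we show that this probability can be made small again.

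Call a set or function of configurations *symmetric* if it is invariant under permutations of the dots. For $Y\subset\Omega_{n+1}$ and $p\in\Omega_n$, let

$$\pi_s(Y,p)=\mathbb P_{w\sim\gamma}\{\operatorname{dist}((p,w),Y)<s\}.$$

Fix $\tau\in(0,1/3]$. A function $F:\Omega_{n+1}\to[-\infty,\infty]$ is *$(s_1,s_2,\eta)$-restorable* if there are Borel sets $E\subset\Omega_n$ and $Y^\circ\subset\Omega_{n+1}$, each of measure at most $\eta$ and with $Y^\circ$ symmetric, such that for all $p\notin E$ and all $\theta$,

$$\pi_{s_2}(\{F<\theta\},p)\le\tfrac23\quad\Longrightarrow\quad\pi_{s_1}(\{F<\theta\}\setminus Y^\circ,p)\le\tau.$$

**Proposition 3.3.** *There are $c,C>0$, depending only on $h$ and $\tau$, with the following property. Let $n\ge C$ and $0<s_1\le s_2\le1$. Every symmetric Borel function $F$ is $(s_1,s_2,\eta)$-restorable with*

1. *$\eta=2Q\exp\{-\tau^2(s_2-s_1)n/64\}$, if $F$ takes at most $Q$ values;*
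2. *$\eta=CQ\exp\{-c(s_2^3n)^{1/2}\}$, if $F$ takes at most $Q$ values;*
3. *$\eta=e^{-L}$, if $L\ge\log n$, $s_2-s_1\ge e^{-L}$ and $s_2^{15}n\ge CL^8$.*

The proof is in Appendix B.2. Part 2 consumes no radius, and part 3 consumes an exponentially small amount. This is why cases (a) and (b) allow arbitrary depth.

**Remark 3.4 (Exact arithmetic at moderate depth).** Suppose that the absolute weights and bias at each node of a ReLU network sum to at most $B\ge2$. Rounding errors then grow by at most a factor $B$ per layer. Hence $O(D\log B+\log(S/m))$ bits reproduce every exact certificate with margin $m\le1$. Case (c) therefore also covers such exact certificates when this number is at most $d^\kappa$.

The exponent in case (c) cannot be improved by changing the task. The proof is in Appendix B.4.

**Proposition 3.5.** *Let $f$ be a ReLU network of size $S$ and depth $D$, let $m>0$, and let $0<r\le B$. There is a ReLU network of size $O(dS+d^2B/r)$ and depth $D+O(1)$ with the following property. Exact IBP certifies it at radius $r/(12d)$ at every $(x,t)\in[0,B]^d\times\{\pm1\}$ for which $tf\ge m$ on the ball of radius $r$ around $x$.*

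### 3.4 Application: Lipschitz architectures

Another approach builds a network from 1-Lipschitz operations and certifies radius $\varepsilon$ when $tf(x)>\varepsilon$. Examples include GroupSort, $\ell_\infty$-distance nets and SortNet [25]. Sorting and absolute values can be written with maxima and minima at polynomial cost.

**Corollary 3.6.** *Consider networks whose affine nodes have weights of $\ell_1$ norm at most 1 and whose activations are 1-Lipschitz. The conclusion of Theorem 3.2(a) also holds for their margin certificates.*

The proof is in Appendix B.5.

## 4 Discussion

The LP relaxation can reduce the size of a certified classifier from $\exp(d^{\Omega(1)})$ to $O(d)$. On the counting task, no training method can close this gap if IBP performs the final certification. In case (c), a network can barely improve on the sum of the pixels, which IBP certifies at every radius below $1/(2d)$.

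The results have three limitations. For unrestricted depth, we do not know whether the exponents $1/15$ and $1/3$ can be raised to 1. Theorem 3.1 uses the LP for intermediate bounds, and we make no claim for cheaper heuristics. Finally, $h$ is large and $r$ is a very small constant, so the separation is asymptotic.

## Appendix A. Details of related work

**Monotone computation.** IBP is a monotone real circuit in the sense of Pudlák [20]. Its Boolean analogue is hazard-free computation, which Ikenmeyer et al. [10] related to monotone complexity. Oliveira and Pudlák [18] separated monotone linear programs from monotone circuits. These results concern Boolean inputs, so they do not directly give a growing loss in radius. Discarding a few inputs at each gate, as we do, is the scheme of Razborov's approximation method [21] and Haken's bottleneck counting [9].

**Analytic tools.** Lemma B.1 uses the link between $\ell_\infty$ enlargement and the influence of single coordinates, studied by Keller, Mossel and Sen [12]. Lemma B.2 is McCann's displacement convexity argument [15] for a general convex cost, as in [4]. We use it to prove removal statements. Removal lemmas for product graphs appear in [6], with different methods. The $2d+1$ shifted grids in Proposition 3.5 go back to Kolmogorov [14].

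## Appendix B. Proofs

### B.1 Proof of Theorem 3.1

Fix a regular configuration with image $x$. All statements concern the LP polytope around $x$, and $\equiv$ denotes equality throughout it. Let $K$ be the number of stages, which depends only on $h$. Put $\beta_0=(h+1)2^{h+1}r$, and choose $r$ so that $(2h+3)^K\beta_0\le1/4$.

**Local facts.** By (1),

$$\max(0,x_v-2r)\le a_v\le x_v,\qquad 0\le g_W\le1.$$

In particular, $a_v\equiv0$ at empty pixels. If $m_W$ stays within $1/4$ of an integer $k\in[0,h+1]$, each pre-activation in $\operatorname{rd}$ has a fixed sign, so $\operatorname{rd}(m_W)\equiv k$.

Write $t=\sigma(e+g)-g$, so that $c=g-\sigma(g-t)$. The correction has three properties.

- **(A)** If $g\equiv0$, then $t\ge0$, and hence $c\equiv0$.
- **(B)** If $|e|\le\beta$ throughout, then (1) gives $e\le t\le e+\beta$ and then $t-2\beta\le c\le t$. Thus $|e-c|\le2\beta$. In particular, $e\equiv0$ implies $c\equiv0$.
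- **(C)** If $g\equiv1$ and $|e|\le1$ throughout, both pre-activations are nonnegative, so $c\equiv e$.

**Types of windows.** Call $W=(u,R)$ *isolated* if no dot has distance from $u$ in $[R+1,20R-1]$. Otherwise, some dot has all its pixels in the ring defining $g_W$. The sum over that ring is then at least $1-2^{h+1}r\ge1/2$, so $g_W\equiv0$ and $c_W\equiv0$.

Call $W$ *clear* if no dot has distance in $(R-1,20R+1)$. A clear window is isolated and has $g_W\equiv1$.

For an isolated window, let the cluster $C_W$ consist of the dots at distance less than $R+1$. Let $P_W$ be the pixels they touch. No other dot touches a pixel within $2R$ of $u$. Hence

$$m_W=|C_W|+\nu_W,\qquad \nu_W=\sum_{v\in P_W}(a_v-x_v),\qquad|\nu_W|\le\beta_0,$$

and $\operatorname{rd}(m_W)\equiv|C_W|$. Call an isolated window *active* if its cluster is nonempty.

Every dot lies in the cluster of a clear window. Indeed, center the $h+1$ possible windows at its nearest pixel. Their forbidden rings are disjoint, and by regularity at most $h$ of them contain a dot.

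**Nesting.** Let $W=(u,R)$ be isolated, and let $W'\ne W$ be active, in the same or an earlier stage, with center $u'$. If $\|u-u'\|\le4R$, the dots of $C_{W'}$ are within $5R+1$ of $u$. Isolation then gives $C_{W'}\subset C_W$. If $\|u-u'\|>4R$, the clusters are disjoint. The second case always holds within one stage.

By induction on the stage, an isolated window with an empty cluster has $e_W\equiv0$. Thus all inactive windows have $c_W\equiv0$.

For active windows, write $W'\prec W$ if $W'$ is earlier and $C_{W'}\subset C_W$. The active windows containing a given dot form a chain, so this order is a forest. Define the residual

$$\rho_W=e_W-c_W=\nu_W-\sum_{W'\preceq W}c_{W'}.$$

The children of $W$ have disjoint clusters and disjoint pixel sets. Therefore

$$e_W=\sum_{W'\text{ child of }W}\rho_{W'}+\sum_{v\in P_W\setminus\bigcup P_{W'}}(a_v-x_v).\tag{2}$$

There are at most $h+1$ children. By (B) and induction, $|e_W|\le(2h+3)^j\beta_0\le1$ in stage $j$.

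**Exact cancellation.** We claim that $\rho_W\equiv0$ whenever every dot of $C_W$ lies in the cluster of a clear window $W''\preceq W$. If $W$ is clear, this follows from (C). Otherwise, the clusters of its children partition $C_W$, and each child satisfies the same hypothesis. Induction and (2) give $e_W\equiv0$, and (B) gives $\rho_W\equiv0$.

Every root satisfies the hypothesis, and the root clusters partition the dots. Hence $\sum_va_v-\sum_Wc_W$ is identically the number of dots. Finally, there are $O_h(d)$ windows, each using $O_h(1)$ edges, in $O_h(1)$ stages. ∎

### B.2 Proof of Proposition 3.3

We use four published facts.

- **Gaussian Poincaré inequality [19].** For Lipschitz $H$ and independent standard Gaussians $w,w'$, we have $\mathbb E|H(w)-H(w')|\le2\,\mathbb E|\nabla H|$.
- **Gaussian isoperimetry [3].** Let $\Phi$ be the normal distribution function. If $\gamma(A)=\Phi(t)$, the Euclidean $a$-neighborhood of $A$ has measure at least $\Phi(t+a)$.
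- **Kellerer's duality [13].** Let $\mathcal R$ be a Borel set of pairs. The supremum of its mass over couplings of $\gamma$ with itself equals the infimum of $\gamma(Z)+\gamma(Y)$ over its Borel *covers*. Here $(Z,Y)$ is a cover if every $(z,y)\in\mathcal R$ has $z\in Z$ or $y\in Y$.
- **Optimal maps [7].** Let $c$ be smooth, strictly convex and superlinear. Let $\mu_0,\mu_1$ have equal mass and compact supports, with $\mu_0$ absolutely continuous. The cost $\int c(y-z)$ is minimized over couplings by a Borel map $T$. For some continuous $\psi$ and $\mu_0$-almost every $z$, the point $T(z)$ minimizes $c(y-z)-\psi(y)$ over $y\in\operatorname{supp}\mu_1$.

We also use Alexandrov's theorem on second derivatives and the area formula; see [23].

**Lemma B.1.** *Let $Y\subset\Omega_{k+1}$ be symmetric, let $\Delta=s_2-s_1>0$, and let $a>0$. Let $E$ consist of those $p\in\Omega_k$ for which both*

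$$\mathbb P_w\{\operatorname{dist}((p,w),Y)\le s_1\}\ge a\quad\text{and}\quad\mathbb P_w\{\operatorname{dist}((p,w),Y)\ge s_2\}\ge a.$$

*Then $\gamma(E)\le2\exp(-a^2\Delta k/64)$.*

*Proof.* Put $\beta=a^2k/16$. We may assume that $E\ne\emptyset$ and $\beta\Delta\ge1$. Let $H$ be a symmetric Lipschitz function of at least $k$ dots, and let $H'$ be its value after one dot is resampled. The Poincaré inequality and symmetry give

$$\mathbb E|H-H'|\le\tfrac2k\,\mathbb E\|\nabla H\|_1.\tag{3}$$

Define the symmetric functions

$$G(y)=\min\Big\{1,\frac{\sigma(\operatorname{dist}(y,Y)-s_1)}{\Delta}\Big\},\qquad B(p)=e^{-\beta\operatorname{dist}(p,E)},\qquad \bar B(y)=\frac1{k+1}\sum_iB(y_{-i}),$$

where $y_{-i}$ omits dot $i$. Almost everywhere,

$$\|\nabla B\|_1\le\beta B,\qquad\|\nabla(\bar BG)\|_1\le(\beta+1/\Delta)\bar B\le2\beta\bar B.$$

Each term of $\bar B(p,w)$ is either $B(p)$ or its value with one dot resampled. Thus (3) gives $\mathbb E|\bar B(p,w)-B(p)|\le(2\beta/k)\mathbb EB$. Applying (3) also to $\bar BG$, and using $\mathbb E\bar B=\mathbb EB$, we obtain

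$$\mathbb E\big[B(p)\,|G(p,w)-G(p,w')|\big]\le\Big(\frac{4\beta}k+2\cdot\frac{2\beta}k\Big)\mathbb EB=\frac{a^2}2\,\mathbb EB.$$

Let $U=\{p:\operatorname{dist}(p,E)<\Delta/4\}$. For $p\in U$, the events $G(p,w)\le1/4$ and $G(p,w)\ge3/4$ each have probability at least $a$. Hence $\mathbb E_{w,w'}|G(p,w)-G(p,w')|\ge a^2$ on $U$. It follows that $\mathbb E[B1_U]\le\mathbb EB/2$, and so

$$\gamma(E)\le\mathbb E[B1_U]\le\mathbb E[B1_{U^c}]\le e^{-\beta\Delta/4}.\qquad∎$$

**Proof of part 1.** There are at most $Q$ nonempty sets $\{F<\theta\}$. Apply Lemma B.1 to each with $a=\tau$, and take $Y^\circ=\emptyset$. ∎

The other parts use a transport estimate. Let $m=h(n+1)$, and identify $\Omega_{n+1}$ with $\mathbb R^m$.

**Lemma B.2.** *Suppose that a coupling of $\gamma$ with itself gives mass $\eta>0$ to a compact set $\mathcal K$ of pairs $(z,y)$ with $\|y-z\|<s$. Let $\mathcal K_0,\mathcal K_1$ be its projections. There are a Borel set $G\subset\mathcal K_0$, a measure $\mu$ on $G$ with mass in $[\eta/2,\eta]$, and a Borel map $T:G\to\mathcal K_1$ with the following property. With $\xi(z)=T(z)-z$ and $M(z)=z+\xi(z)/2$, we have $\|\xi\|<s$ and*

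$$\int_Ae^{|\xi|^2/8}\,d\mu\le\gamma(M(A))\qquad\text{for all Borel }A\subset G.\tag{4}$$

*Proof.* Let $\mu_0,\mu_1\le\gamma$ be the marginals of the coupling restricted to $\mathcal K$. Let $s'<s$ be the maximum of $\|y-z\|$ on $\mathcal K$. Take the optimal map $T$ for the cost $c(\xi)=\sum_i\cosh(\lambda\xi_i)$. Its total cost is at most $\eta m\cosh(\lambda s')$. For large $\lambda$, Markov's inequality gives $\mu_0\{\|\xi\|\ge s\}\le\eta/2$.

The function $u(z)=\min_y[c(y-z)-\psi(y)]$ is locally semiconcave. By Alexandrov's theorem, its gradient is differentiable almost everywhere. Discard a $\mu_0$-null set so that this and the minimizing property of $T$ hold at every remaining point.

At such a point, $\nabla u(z)=-\nabla c(\xi(z))$ and $\nabla^2u(z)\preceq H$, where $H=\nabla^2c(\xi(z))$ is positive definite. Consequently,

$$\nabla T=H^{-1}(H-\nabla^2u)$$

has nonnegative real eigenvalues. The arithmetic–geometric mean inequality gives $\det\nabla M\ge(\det\nabla T)^{1/2}$.

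The map $M$ is injective. Indeed, suppose that $M(z)=M(z')$, with displacements $\xi,\xi'$. Then $T(z)-z'=T(z')-z=(\xi+\xi')/2$. Adding the two minimizing inequalities gives $c(\xi)+c(\xi')\le2c((\xi+\xi')/2)$. Strict convexity forces $\xi=\xi'$, and hence $z=z'$.

Let $\varphi$ and $\rho$ be the densities of $\gamma$ and $\mu_0$. We have $\rho\le\varphi$. Since $\mu_0(A)\le\mu_1(T(A))\le\gamma(T(A))$ for all $A$, the area formula also gives $\rho\le\varphi(T)\det\nabla T$ almost everywhere. Taking the geometric mean,

$$\rho\le\big(\varphi\,\varphi(T)\det\nabla T\big)^{1/2}\le e^{-|\xi|^2/8}\,\varphi(M)\det\nabla M.$$

The area formula for the injective map $M$ proves (4). Take $G$ to be the remaining points with $\|\xi\|<s$, and let $\mu$ be the restriction of $\mu_0$ to $G$. ∎

**Lemma B.3.** *Let a Borel set $\mathcal R\subset\Omega_{n+1}^2$ be invariant under simultaneous permutations of the dots. If every coupling of $\gamma$ with itself gives it mass at most $\eta>0$, then it has a cover by symmetric sets of total measure at most $4\eta$.*

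*Proof.* Kellerer's duality gives a cover of total measure at most $2\eta$. Average its two indicator functions over permutations, obtaining $\alpha_0,\alpha_1$ with $\alpha_0(z)+\alpha_1(y)\ge1$ on $\mathcal R$. Take the sets $\{\alpha_i\ge1/2\}$. ∎

**Lemma B.4.** *Let $Y\subset\Omega_{n+1}$ be symmetric and Borel, and let $0<s\le1$. There are a set $E$ and a symmetric set $Y^\circ$, each of measure at most $C\exp\{-c(s^3n)^{1/2}\}$, such that for $p\notin E$,*

$$\pi_s(Y,p)\le\tfrac23\quad\Longrightarrow\quad\pi_s(Y\setminus Y^\circ,p)\le\tau.$$

*Proof.* Put $L=(s^3n)^{1/2}$. By enlarging $C$, we may assume that $L\ge256$. Call $y\in Y$ a *short witness* for $z$ if $\|y-z\|<s$ and $|y-z|^2<8L$. Let

$$\mathcal R=\{(z,y):y\in Y,\ \|y-z\|<s,\ z\text{ has no short witness}\}.$$

Apply Lemma B.2 to a compact subset of $\mathcal R$ with mass $\eta$. Every resulting displacement has $|\xi|^2\ge8L$, so (4) gives $\eta\le2e^{-L}$. By inner regularity and Lemma B.3, $\mathcal R$ has a symmetric cover $(Z^\circ,Y^\circ)$ of total measure at most $8e^{-L}$. Thus every $z\notin Z^\circ$ at distance less than $s$ from $Y\setminus Y^\circ$ has a short witness.

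It suffices to take $E=E_1\cup E_2$, where

$$E_1=\{p:\mathbb P_w[(p,w)\in Z^\circ]>\tau/2\},$$

$$E_2=\{p:\pi_s(Y,p)\le\tfrac23,\ \mathbb P_w[(p,w)\text{ has a short witness}]>\tau/2\}.$$

Markov's inequality gives $\gamma(E_1)\le16e^{-L}/\tau$. We now bound $\gamma(E_2)$.

A short witness moves at most $32L/s^2$ dots by $s/2$ or more. Let $J\subset\{1,\dots,n\}$ be uniformly random of size

$$k=\Big\lfloor\frac{s^2n}{128L}\Big\rfloor\ge\frac L{256s}.$$

Call $(p,w)$ *$J$-loose* if some $y\in Y$ satisfies $\|y-(p,w)\|<s$ and $\|y_i-p_i\|<s/2$ for all $i\in J$. A point with a short witness is $J$-loose with probability at least $3/4$. Hence, for $p\in E_2$, with probability at least $1/2$ over $J$,

$$\mathbb P_w[(p,w)\text{ is }J\text{-loose}]\ge\tau/4.\tag{5}$$

Fix $J$ for which (5) holds on at least half of $E_2$, and condition on the dots of $p$ outside $J$. Define

$$Y'=\{(y_J,y_{n+1}):y\in Y,\ \|y_i-p_i\|<s\text{ for all }i\le n\text{ outside }J\}\subset\Omega_{k+1}.$$

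This set is symmetric and does not depend on $p_J$. For $p\in E_2$,

$$\mathbb P_w\{\operatorname{dist}((p_J,w),Y')\ge s\}=1-\pi_s(Y,p)\ge\tfrac13.$$

Let $A=\{w:\operatorname{dist}((p_J,w),Y')\le s/2\}$. If $(p,w)$ is $J$-loose, then $w+u\in A$ for some $u\in\{\pm s/2\}^h$. By (5), some such $u$ has $\gamma(A-u)\ge\tau2^{-h-2}$. Cauchy–Schwarz gives $\gamma(A-u)\le e^{|u|^2/2}\gamma(A)^{1/2}$, so

$$\gamma(A)\ge a:=\tau^24^{-h-2}e^{-h/4}.$$

Apply Lemma B.1 to $Y'$ with radii $s/2$ and $s$, and integrate over the conditioned dots. This gives $\gamma(E_2)\le4\exp(-a^2sk/128)\le4e^{-cL}$. ∎

**Proof of part 2.** Apply Lemma B.4 with $s=s_2$ to each nonempty set $\{F<\theta\}$, and take unions. ∎

For real-valued registers, we must also handle the values between consecutive thresholds.

**Lemma B.5.** *Let $n$ be large, $L\ge\log n$, and $e^{-L}\le\Delta<s\le1$. Let $Q\ge\exp(C_1L^4/s^6)$, where $C_1$ is a sufficiently large constant depending on $h$. Let $Y_1,\dots,Y_Q$ be disjoint symmetric Borel sets, each of measure at most $1/Q$. Then the union of the sets*

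$$\mathcal R_j=\{(z,y):y\in Y_j,\ \|y-z\|<s-\Delta,\ \operatorname{dist}(z,Y_i)\ge s\text{ for all }i<j\}$$

*has a symmetric cover of total measure at most $4e^{-2L}$.*

*Proof.* Put $\eta=e^{-2L}$. By Lemma B.3, it suffices to rule out a coupling that gives the union mass greater than $\eta$. Given such a coupling, choose compact subsets of the $\mathcal R_j$ with total mass at least $\eta/2$ and all coordinates in $[-e^L,e^L]$. Gaussian tail bounds allow this restriction.

Apply Lemma B.2 with radius $s-\Delta$ to each subset of positive mass. We obtain $G_j,\mu_j,T_j,\xi_j,M_j$. Each $\mu_j$ has mass at most $1/Q$, and their total mass is at least $\eta/4$.

Let $i<j$, $z\in G_i$ and $z'\in G_j$. Since $T_i(z)\in Y_i$, we have $\|T_i(z)-z'\|\ge s$. Hence some coordinate $k$ satisfies

$$|M_i(z)_k-M_j(z')_k|\ge s-\tfrac12\big(|\xi_i(z)_k|+|\xi_j(z')_k|\big)>\Delta.\tag{6}$$

In particular, the sets $M_j(G_j)$ are disjoint. Summing (4) over $j$ shows that the points with $|\xi_j|^2\ge8\log(8/\eta)$ have total mass at most $\eta/8$. Discard them.

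For a remaining point $z\in G_j$, the set $K=\{k:|\xi_j(z)_k|\ge s/2\}$ has size $O(L/s^2)$. Let its *type* consist of $K$ and the integers $\lfloor M_j(z)_k/\Delta\rfloor$ for $k\in K$. Since $m=O(e^L)$, there are $\exp(O(L^2/s^2))$ types. Thus some type, with parts $A_j\subset G_j$, satisfies

$$\sum_j\mu_j(A_j)\ge\exp(-C_2L^2/s^2),\tag{7}$$

where $C_2$ depends only on $h$.

Let $H_j$ be the projection of $M_j(A_j)$ onto the coordinates outside $K$. For points of the same type, the coordinate in (6) lies outside $K$. The sets $H_j$ are therefore at mutual distance at least $s/2$. By (4),

$$\mu_j(A_j)\le\min\{1/Q,\ \gamma(H_j)\}.$$

At most $\sqrt Q$ indices have $\gamma(H_j)\ge Q^{-1/2}$. They contribute at most $Q^{-1/2}$ to (7).

For any other index with positive measure, write $\gamma(H_j)=\Phi(-t)$, where $t\ge\frac12\sqrt{\log Q}$. By isoperimetry, the open Euclidean $s/4$-neighborhood of $H_j$ has measure at least

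$$\Phi(-t+s/4)\ge e^{st/4-s^2/32}\,\gamma(H_j).$$

These neighborhoods are disjoint. Therefore

$$\sum_j\mu_j(A_j)\le Q^{-1/2}+2\exp\big(-s\sqrt{\log Q}/8\big).$$

This contradicts (7) when $C_1$ is large. ∎

**Proof of part 3.** Put $s=s_2$, $\Delta=s_2-s_1$ and $Q=\lceil\exp(C_1L^4/s^6)\rceil$. Choose quantiles $-\infty=\theta_0\le\dots\le\theta_Q=\infty$ such that each set $\{\theta_{j-1}<F<\theta_j\}$ has measure at most $1/Q$.

Apply Lemma B.4, with $\tau/2$ in place of $\tau$, to every set $\{F\le\theta_j\}$. Let $E'$ and $Y'$ be the unions of the resulting exceptional sets. Since $(s^3n)^{1/2}\ge\sqrt C\,L^4/s^6$, both have measure at most $e^{-L}/2$ when $C$ is large.

Next apply Lemma B.5 to $Y_j=\{\theta_{j-1}<F<\theta_j\}\setminus Y'$, obtaining a cover $(Z'',Y'')$. Put

$$Y^\circ=Y'\cup Y'',\qquad E=E'\cup\{p:\mathbb P_w[(p,w)\in Z'']>\tau/2\}.$$

Both sets have measure at most $e^{-L}$.

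Let $p\notin E$ and $\theta>-\infty$ satisfy $\pi_s(\{F<\theta\},p)\le2/3$. Let $j$ be the largest index with $\theta_j<\theta$. Then

$$\pi_s(\{F\le\theta_j\}\setminus Y',p)\le\tau/2.$$

Every point of $\{F<\theta\}\setminus Y^\circ$ lies in $\{F\le\theta_j\}\setminus Y'$ or in $Y_{j+1}\setminus Y''$. By the cover property, a point outside $Z''$ at distance less than $s_1$ from the second set is at distance less than $s$ from the first. Hence $\pi_{s_1}(\{F<\theta\}\setminus Y^\circ,p)\le\tau/2+\tau/2$. ∎

### B.3 Proof of Theorem 3.2

Certified accuracy is nonincreasing in the radius. We may therefore take $\varepsilon=d^{-1/k+\delta}$, with $k=15,3,1$ in cases (a), (b), (c), respectively. Put

$$s=\frac{\varepsilon}{h(h+1)\ell}.$$

For large $n$, we have $n\ge d^{1-1/h}$ and $s\ge\varepsilon d^{-1/h}$. Thus

$$s^kn\ge d^{k\delta-(k+1)/h}\ge d^{\delta/2}.\tag{8}$$

Fix $\tau\in(0,1/3]$. Let $S'=O(S)$ be the number of registers, and let $D'$ be the depth of the program. For a register $V$, let $\theta_V(p)$ be its value on the image of $p\in\Omega_n$ at radius $\varepsilon$. Let $F_V(y)$ be its value on the image of $y\in\Omega_{n+1}$ at radius 0. The function $F_V$ is symmetric and Borel.

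We process the registers in order, assigning radii $s_V\in[s/2,s]$. We also maintain growing sets $E$ and $Y^\circ$, initially empty and with $Y^\circ$ symmetric. The invariant is that every processed register satisfies

$$\pi_{s_V}\big(\{F_V<\theta_V(p)\}\setminus Y^\circ,\ p\big)\le\tau\qquad\text{for all regular }p\notin E.\tag{9}$$

Enlarging either set preserves (9).

**Input registers.** Let $V$ belong to pixel $v$, and take $s_V=s$. Suppose that $\|y-(p,w)\|<s$. The function $\chi$ is $h$-Lipschitz, and at most $h+1$ dots of $p$ are within 2 of $v$. Moving the first $n$ dots therefore changes pixel $v$ by at most $(h+1)h\ell s=\varepsilon$.

If $\|\ell w-v\|\ge2$, the last dot does not touch $v$, and so $F_V(y)\ge\theta_V(p)$. The remaining values of $w$ have probability at most $(4/\ell)^h\le\tau$. This proves (9).

**Other registers.** Suppose that $V$ is a nondecreasing function of $V_1,V_2$. Then

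$$\{F_V<\theta_V(p)\}\subset\{F_{V_1}<\theta_{V_1}(p)\}\cup\{F_{V_2}<\theta_{V_2}(p)\}.$$

Let $F$ equal $F_V$ outside the current $Y^\circ$ and $+\infty$ on it. For any $s_2\le\min(s_{V_1},s_{V_2})$, the invariant gives

$$\pi_{s_2}(\{F<\theta_V(p)\},p)\le2\tau\le\tfrac23.$$

Proposition 3.3 now gives (9) with $s_V=s_1$, after sets of measure at most $\eta$ are added to $E$ and $Y^\circ$. Registers with fewer predecessors are treated in the same way. We choose the radii as follows.

- In case (a), decrease the radius by $s/(2S')$ at each non-input register. By (8), part 3 applies with $L=2d^\kappa$. Hence $\eta=\exp(-2d^\kappa)$.
- In case (b), keep the radius equal to $s$. Part 2 with $Q=2^b+1$ gives $\eta\le\exp(-\Omega(d^{\delta/4}))$.
- In case (c), give registers of depth $j$ the radius $s(1-j/(2D'))$. Here $D'=O(d^{2\kappa})$. Part 1 with $Q=2^b+1$ gives $\eta\le\exp(-\Omega(d^{\delta/2-2\kappa}))$.

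In every case, $S'\eta=o(1)$. The final sets $E$ and $Y^\circ$ thus have measure $o(1)$.

**The output.** Let $V$ hold the lower bound for the output. Let $\mathcal A$ be the event that IBP certifies label $+1$ at $I(p)$. Let $\mathcal B$ be the event that the network is negative at $I(p,w)$. On $\mathcal A\cap\mathcal B$, soundness gives

$$F_V(p,w)<0<\theta_V(p).$$

By (9), $\mathbb P(\mathcal A\cap\mathcal B)\le\tau+o(1)$. Therefore $\mathbb P(\mathcal A)+\mathbb P(\mathcal B)\le1+\tau+o(1)$.

Certification of label $-1$ at $I(p,w)$ implies $\mathcal B$. Conditioning on regularity changes each probability by $o(1)$. The certified accuracy is thus at most $(1+\tau)/2+o(1)$, and $\tau$ was arbitrary. ∎

### B.4 Proof of Proposition 3.5

Put $a=r/(2d+1)$, and call the open intervals $(ia,ia+a/2)$, for $i\in\mathbb Z$, *ramps*. For $j=0,\dots,2d$, let $\psi_j$ rise linearly by $r$ on each ramp with $i\equiv j\pmod{2d+1}$, and let it be constant elsewhere. Choose its additive constant so that $|\psi_j(z)-z|\le r$.

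On $[-r,B+r]$, this staircase is a constant plus a positive combination of $O(B/r)$ clipped increasing affine functions. Clipping to $[0,1]$ is computed by $1-\sigma(1-\sigma(z))$. IBP is exact for each such function, and also for their positive combination.

Apply $\psi_j$ coordinatewise, and let the new network be

$$\sum_{j=0}^{2d}\operatorname{clip}_{[-1,1]}\big(f(\psi_j(x))/m\big).$$

An input interval of radius $r/(12d)\le a/4$ meets at most one ramp. Hence, for at least $d+1$ indices $j$, the map $\psi_j$ sends the whole input box to one point within $r$ of $x$. IBP evaluates each of these terms exactly as $t$. It bounds each of the remaining terms, of which there are at most $d$, within $[-1,1]$. Its lower bound for $t$ times the output is therefore at least 1. The size and depth bounds follow from the construction. ∎

### B.5 Proof of Corollary 3.6

By induction over the nodes, each exact IBP interval lies within $\varepsilon$ of that node's value at $x$. Thus $tf(x)>\varepsilon$ implies that exact IBP certifies $(x,t)$ at radius $\varepsilon$. Theorem 3.2(a) applies. ∎
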